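# The Arithmetic Cost of Optimization under Orthogonality Constraints: Tight Bounds for Inner Products and Vector Updates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The landing algorithm minimizes a smooth function of an $n\times p$ orthonormal matrix without retractions. Besides a gradient, each of its $O(\varepsilon^{-2})$ iterations uses $O(p^2)$ inner products and $O(p^2)$ linear combinations of vectors in $\mathbb R^n$. We determine how far these two costs can be reduced, in high dimension, by algorithms that operate on whole columns. First, a deterministic algorithm needs $\Omega(p^2\varepsilon^{-2})$ inner products unless it evaluates $\Omega(p^2)$ gradients. The total arithmetic cost of landing is therefore optimal among such algorithms, up to a constant. Second, the optimal number of linear combinations is $\Theta(p^2\varepsilon^{-2}/\log p)$. Here the lower bound allows randomization, knowledge of the objective, and unlimited gradients and inner products. The upper bound is attained by a landing algorithm with rounded matrix products.

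## 1 Introduction

Given a smooth function $f:\mathbb R^{n\times p}\to\mathbb R$, we study the work needed to find an approximate critical point of

$$\min f(X)\quad\text{s.t.}\quad X\in\mathrm{St}(p,n)=\{X\in\mathbb R^{n\times p}\mid X^\top X=I_p\}.\tag{1}$$

The landing algorithm of Ablin and Peyré (2022) was extended to (1) by Ablin, Vary, Gao and Absil (2024). With $G=\nabla f(X)$, it moves against the field

$$\Lambda(X)=\operatorname{grad}f(X)+\lambda X(X^\top X-I_p),\qquad \operatorname{grad}f(X)=\operatorname{skew}(GX^\top)X.$$

Ablin et al. (2024) prove that $O(\varepsilon^{-2})$ iterations reach accuracy $\varepsilon$. They evaluate $\Lambda$ with four matrix products. Two are the Gram products $X^\top X$ and $G^\top X$, and two multiply an $n\times p$ matrix by a $p\times p$ matrix. The constraint thus costs $O(np^2)$ flops per iteration. This is the same order as a retraction, and $p$ times the size of a gradient.

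It is not clear that the factor $p$ is needed. Landing shows that the iterates do not have to be feasible, and its $p\times p$ matrices change slowly. One could check a few of the constraints at a time, correct the iterates only occasionally, or use sparse and structured corrections.

We show that such devices cannot reduce the order of the worst-case cost, within the class of algorithms that handle columns as indivisible vectors. Let $L$ be the smoothness constant, $\Delta$ the initial optimality gap, and $K=L\Delta/\varepsilon^2$. The paper proceeds as follows.

- In Section 2 we define the model. We then give a variant of landing that uses $O(p^2+p^2K/\log p)$ linear combinations of vectors in place of $O(p^2K)$ (Proposition 4).
- In Subsection 3.2 we prove that a deterministic algorithm needs $\Omega(p^2K)$ inner products or $\Omega(p^2)$ gradients when $p\ge K$ (Proposition 7). Either way it spends $\Omega(np^2K)$ flops, which matches landing.
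- In Subsection 3.3 we construct one function on which every successful run uses $\Omega(p^2K/\log p)$ linear combinations (Proposition 10). The same function forces $\Omega(K)$ matrix products or retractions, however many gradients are evaluated (Corollary 11).

In short, the two Gram products of landing are optimal up to a constant, and the other two can be improved by a factor of order exactly $\log p$.

**Notation.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms. The symmetric and skew-symmetric parts of a matrix are denoted by $\operatorname{sym}$ and $\operatorname{skew}$. For a given $X$ we set $A=X^\top X$, $R=A-I_p$ and $\operatorname{Proj}(X)=XA^{-1/2}$. The letters $c,C$ and the symbols $O,\Omega,\Theta$ involve only absolute constants. Matrix error terms are in Frobenius norm unless stated otherwise.

### 1.1 Prior Work on Cheaper Iterations

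Cheung et al. (2024) update random blocks of columns. Han et al. (2025) restrict each step to a random submanifold, and note that their total complexity matches that of Riemannian gradient descent when $p$ is proportional to $n$. Goyens et al. (2026) sketch the products in the landing field. These methods make an iteration cheaper, but their guarantees require more iterations. We know of no earlier lower bound for (1) that reflects the $np^2$ cost.

### 1.2 Prior Work on Lower Bounds

Carmon et al. (2020) prove that $\Omega(K)$ gradients are needed without constraints. Liu et al. (2025) treat affine constraints under linear span assumptions. Closest to our question, Hamaguchi et al. (2026) show that $\Omega(\varepsilon^{-2})$ projections onto an adversarially chosen convex set are needed even when the objective is known.

These results count oracle calls. For (1), a bound of $\Omega(K)$ calls accounts for only $\Omega(npK)$ flops. Our constraint is fixed and known, and the task is to prove the remaining factor $p$.

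We use the chain idea of Carmon et al. (2020) and the resisting oracles of Nemirovski and Yudin (1983). Counting sign patterns to show that a random sign matrix has no simple representation goes back to Alon et al. (1985). Our model is in the spirit of Klyuev and Kokovkin-Shcherbak (1965), who proved Gaussian elimination optimal among methods that combine whole rows and columns.

## 2 Vector Algorithms and the Cost of Landing

All proofs are in the appendix.

### 2.1 The Model

Fix a starting point $X_0\in\mathrm{St}(p,n)$. Let $\mathcal F(L,\Delta)$ be the class of functions with $L$-Lipschitz gradient such that

$$\|\nabla f(X)\|_2\le L\ \text{ whenever }\|X\|_2\le2,\qquad f(X_0)-\min_{\mathrm{St}(p,n)}f\le\Delta.$$

For instance, the PCA objective with covariance $\Sigma$ satisfies the gradient conditions with $L=2\|\Sigma\|_2$ for every $p$. For $0<\varepsilon\le L/2$, we call $X$ an *$\varepsilon$-solution* if

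$$\|\operatorname{grad}f(X)\|\le\varepsilon,\qquad L\|X^\top X-I_p\|\le\varepsilon,\qquad f(\operatorname{Proj}X)\le f(X_0).$$

A *vector algorithm* stores vectors of $\mathbb R^n$, initially the columns of $X_0$. It accesses them through three instructions.

1. *Linear combination:* store $\alpha u+\beta v$, for stored $u,v$ and any reals $\alpha,\beta$.
2. *Inner product:* receive the number $u^\top v$, for stored $u,v$.
3. *Query:* select $p$ stored vectors as the columns of $X$, receive $f(X)$, and store the columns of $\nabla f(X)$.

The output consists of $p$ stored vectors. Memory and all computations on scalars, including $p\times p$ linear algebra, are free. The algorithm is *deterministic* if each instruction, and the choice of output, is a function of the numbers received so far.

We denote the three instruction counts by $N_{\rm lin}$, $N_{\rm dot}$ and $N_{\rm grad}$. Charging a query only for writing its answer, the *arithmetic cost* is

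$$n\,(N_{\rm lin}+N_{\rm dot}+pN_{\rm grad}).\tag{2}$$

Landing and penalty methods are vector algorithms. So are Riemannian gradient, conjugate gradient and limited-memory quasi-Newton methods with the polar, QR, Cayley or exponential retraction. Indeed, each of these retractions multiplies stored columns by a small matrix that depends only on their inner products.

### 2.2 A Merit Function for Inexact Landing

Dividing $f$, $\Delta$ and $\varepsilon$ by $L$ leaves $K$ unchanged. In the rest of this section we therefore take $L=1$, and we choose $\lambda=1$.

The rate $O(\varepsilon^{-2})$ of landing is known (Ablin et al., 2024; see also Schechtman et al., 2023). We need a version that tolerates errors and has absolute constants on $\mathcal F(1,\Delta)$. We obtain it from the exact penalty function of Xiao and Liu (2021):

$$\mathcal L(X)=f\big(X-\tfrac12XR\big)+\tfrac\mu4\|R\|^2 .$$

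Define the residual $r(X)\ge0$ by $r(X)^2=\|\operatorname{grad}f(X)\|^2+\|R\|^2$.

**Lemma 1 (Merit function).** *There is an absolute constant $\mu$ such that, for $f\in\mathcal F(1,\Delta)$, the gradient of $\mathcal L$ is $O(1)$-Lipschitz on $\{\|X\|_2\le2\}$. Moreover, if $\|R\|_2\le\frac12$, then*

$$\langle\nabla\mathcal L,\Lambda\rangle\ge\tfrac12r^2,\qquad\|\nabla\mathcal L\|+\|\Lambda\|=O(r),\qquad\mathcal L(X)\ge f(\operatorname{Proj}X).$$

**Proposition 2.** *There are absolute constants $\eta,\delta>0$ with the following property. Let $f\in\mathcal F(1,\Delta)$, and let*

$$X_{k+1}=X_k-\eta\hat\Lambda_k,\qquad\|\hat\Lambda_k-\Lambda(X_k)\|\le\delta\varepsilon .$$

*Let $k_*$ be the first index with $r(X_{k_*})\le\varepsilon$. Then $k_*=O(K)$, the matrix $X_{k_*}$ is an $\varepsilon$-solution, and $\sum_{k<k_*}\|X_{k+1}-X_k\|=O(\varepsilon K)$.*

In particular, for $K\ge1$, exact landing has $N_{\rm grad}=O(K)$ and $N_{\rm lin}+N_{\rm dot}=O(p^2K)$.

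### 2.3 Rounded Landing: Saving a Logarithm

A matrix with small integer entries can be applied quickly by tabulating partial sums (Arlazarov et al., 1970; Liberty and Zucker, 2009). This gives cheap approximate products.

**Lemma 3 (Rounded products).** *Let $p\ge9$, let $V\in\mathbb R^{n\times p}$ be stored, and let $M\in\mathbb R^{p\times p}$ be known. For each integer $b\ge1$, one can deterministically form a matrix within distance $2^{-b}\|V\|\|M\|/\sqrt p$ of $VM$. This takes $O(bp^2/\log p)$ linear combinations and $O(p^2)$ inner products.*

Applying the lemma directly to $\Lambda(X_k)$ would take $b$ of order $\log(p/\varepsilon)$ and save nothing. We apply it to increments. Write $\Lambda(X)=GP+XB$ with $P=A/2$ and $B=R-G^\top X/2$. With subscripts denoting iterates,

$$\Lambda(X_k)-\Lambda(X_j)=(G_k-G_j)P_k+G_j(P_k-P_j)+(X_k-X_j)B_k+X_j(B_k-B_j).\tag{3}$$

*Rounded landing* computes $\hat\Lambda_0=\Lambda(X_0)$ exactly. At step $k\ge1$, let $2^v$ be the largest power of two dividing $k$, and let $j=k-2^v$. The method obtains $\hat\Lambda_k$ by adding to $\hat\Lambda_j$ the four products in (3). Each product is formed by Lemma 3, with the least $b$ that guarantees error at most $2^{-v-3}\delta\varepsilon$.

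Goyens et al. (2026) also approximate differences of landing fields, using sketches. The dyadic choice of $j$ is that of binary-tree counters (Dwork et al., 2010).

**Proposition 4.** *For $p\ge9$, $K\ge1$ and $f\in\mathcal F(1,\Delta)$, rounded landing finds an $\varepsilon$-solution with*

$$N_{\rm grad}=O(K),\qquad N_{\rm dot}=O(p^2K),\qquad N_{\rm lin}=O\Big(p^2+\frac{p^2K}{\log p}\Big).$$

## 3 A Family of Hard Functions, and Two Lower Bounds

### 3.1 The Base Construction

Both hard functions reveal $T$ directions $V_1,\dots,V_T$ one after another. The direction $V_{t+1}$ appears only once a query makes a test function $y_t$ large. Following $V_t$ does not pass the test. The algorithm must also compute how the constraint deflects $V_t$.

Let $n\ge(T+1)p$. Choose $U_0=X_0,U_1,\dots,U_T\in\mathrm{St}(p,n)$ with mutually orthogonal ranges. Put $\gamma=1/200$, and fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,\gamma]$ and to $1$ on $[2\gamma,\infty)$. For $a>0$ and $0<\tau\le\frac14$, define

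$$f(X)=f_0(X)-a^2\sum_{t=1}^T\omega\big(y_{t-1}(X),z_t(X)\big),\qquad\omega(y,z)=z-\tau(1-\psi(y))\sin\frac z\tau,\tag{4}$$

where $z_t(X)=\langle V_t,X\rangle/a$ and $y_0\equiv1$. We specify $f_0$, $V_t$ and $y_t$ below. Differentiation gives

$$\nabla f=\nabla f_0-a\sum_{t=1}^T\big(\alpha_tV_t+\beta_t\,a\nabla y_t\big),\tag{5}$$

where

$$\alpha_t=1-(1-\psi(y_{t-1}))\cos\frac{z_t}\tau,\qquad\beta_t=\tau\psi'(y_t)\sin\frac{z_{t+1}}\tau\quad(t<T),\qquad\beta_T=0.$$

Thus $0\le\alpha_t\le2$ and $\beta_t=O(\tau)$ everywhere. We also have three properties.

- **(P1)** If $y_{t-1}\ge2\gamma$, then $\alpha_t=1$.
- **(P2)** If $y_t\le\gamma$, then $\beta_t=0$.
- **(P3)** If $y_{t-1}\le\gamma$ and $z_t=0$, then $\alpha_t=0$, and the $t$-th term of (4) vanishes together with its gradient.

### 3.2 Inner Products: Landing Is Optimal up to a Constant

Here each new direction contains a component normal to the manifold, described by an unknown symmetric matrix. The test checks that this component has been removed.

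For symmetric $D_t$ with $\|D_t\|_2\le\frac12$, put $J_t=(I_p-D_t^2)^{1/2}$ and

$$V_t=\frac{U_0D_t+U_tJ_t}{\sqrt p},\qquad W_t=\frac{-U_0D_t+U_tJ_t^{-1}D_t^2}{\sqrt p}.$$

In (4) we take

$$f_0(X)=\sqrt{1+\|X-X_0\|^2},\qquad y_t(X)=\langle W_t,X\rangle/a.\tag{6}$$

We call $D_1,\dots,D_T$ *admissible* if, in addition, they are traceless and mutually orthogonal, and $\|D_t\|^2\ge p/16$ for all $t$.

**Lemma 5.** *For every sufficiently small $\tau$ there is $L_0\ge1$, depending only on $\tau$, such that the following holds. Let $T\le p$ and $a^2T\le\tau^2$, and let the $D_t$ be admissible. Then the function given by (4) and (6) belongs to $\mathcal F(L_0,2a^2T)$, and $\|\nabla f\|\le L_0$ everywhere. Each of its $\tau a$-solutions satisfies $y_T\ge2\gamma$.*

The factor $J_t$ makes $V_t^\top V_t=I_p/p$ for every choice of $D_t$. As a result, an inner product provides only one *linear* measurement of the newest matrix $D_t$. A resisting oracle can absorb a constant times $p^2$ of these.

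**Lemma 6.** *Let $p\ge32$ and $1\le T<p$. For every deterministic vector algorithm there are admissible $D_1,\dots,D_T$ with the following property. If the algorithm halts on $f$ with*

$$N_{\rm dot}+(T+1)(N_{\rm grad}+1)\le Tp^2/32,$$

*then its output satisfies $y_T=0$.*

**Proposition 7 (Inner products).** *Let $C\le K\le p$, $n\ge pK$ and $\Delta\le L$. For every deterministic vector algorithm there is $f\in\mathcal F(L,\Delta)$, with $\|\nabla f\|\le L$ everywhere, on which returning an $\varepsilon$-solution requires*

$$N_{\rm dot}\ge cp^2K\qquad\text{or}\qquad N_{\rm grad}\ge cp^2.$$

*In either case, the arithmetic cost (2) is at least $cnp^2K$.*

Linear combinations are unlimited in this statement.

### 3.3 Linear Combinations: Rounded Landing Is Optimal

The second bound does not rely on hiding information. The objective has a dense Lagrange multiplier, and its inverse must be applied again to each new direction.

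Call $Y\in\mathbb R^{p\times p}$ *$s$-cheap* if its columns occur in a list built as follows. The list starts with the coordinate vectors $e_1,\dots,e_p$, and is extended at most $s$ times by a linear combination of two earlier entries. The coefficients are unrestricted. For a symmetric matrix $H$, let

$$\varphi(Y)=\frac1p\operatorname{tr}\big(H(I_p+YY^\top)^{-1}\big).$$

**Lemma 8.** *For $p\ge C$ there is a symmetric $H$ with zero diagonal, off-diagonal entries $\pm p^{-1/2}$ and $\|H\|_2\le3$, such that $\varphi(Y)\le\gamma$ for every $\lfloor cp^2/\log p\rfloor$-cheap $Y$.*

Fix this $H$, and let $H=H_+-H_-$ be its decomposition into positive and negative parts. Let $S$ act as multiplication by $10$ on the range of $H_+$, and as the identity on its orthogonal complement. In (4) we take

$$f_0(X)=-\langle U_0S,X\rangle,\qquad V_t=\frac{U_t}{\sqrt p},\qquad y_t(X)=\varphi(Y_t),\quad Y_t=\frac{\sqrt p}{a}\,U_t^\top X.\tag{7}$$

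The test depends only on $Y_tY_t^\top$. This lets it recognize every approximate critical point, including saddle points and maxima.

**Lemma 9.** *For every sufficiently small $\tau$ there is $L_0\ge1$, depending only on $\tau$, such that the following holds. If $a\le1$ and $a^2T\le\tau^2p$, the function given by (4) and (7) belongs to $\mathcal F(L_0,2a^2T)$. If moreover $\|X^\top X-I_p\|_2\le\frac12$ and $\|\operatorname{grad}f(X)\|\le\tau a$, then $y_t(X)\ge2\gamma$ for all $t$.*

**Proposition 10 (Linear combinations).** *Let $p,K\ge C$, $n\ge pK$, $\Delta\le Lp$ and $\varepsilon\le cL$. There is $f\in\mathcal F(L,\Delta)$ such that every sequence of instructions whose output satisfies*

$$\|X^\top X-I_p\|_2\le\tfrac12,\qquad\|\operatorname{grad}f(X)\|\le\varepsilon\tag{8}$$

*has $N_{\rm lin}\ge cp^2K/\log p$.*

The statement concerns individual runs. It therefore covers randomized algorithms and algorithms whose coefficients are chosen with full knowledge of $f$. Taking all summands equal to $f$, it also covers stochastic and variance-reduced vector algorithms for finite sums.

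**Corollary 11 (Products and retractions).** *For the same $f$, consider a method that stores $n\times p$ matrices, starting from $X_0$. It creates new ones in three ways:*

1. *evaluating $\nabla f$ at a stored matrix;*
2. *combining stored matrices with scalar coefficients;*
3. *any other operation whose result has its columns in the span of the stored columns.*

*To reach (8), the method needs at least $cK$ operations of the third kind.*

### 3.4 Computational Cost

The table summarizes the results, under the hypotheses of the cited propositions.

| Resource | Landing | Optimal order | Propositions |
|---|---|---|---|
| Arithmetic cost (2), deterministic | $O(np^2K)$ | $np^2K$ | 2, 7 |
| Inner products, deterministic, $o(p^2)$ queries | $O(p^2K)$ | $p^2K$ | 2, 7 |
| Linear combinations, for $K\ge\log p$ | $O(p^2K)$ | $p^2K/\log p$ | 4, 10 |

The lower bounds have three limits of scope. They do not cover methods that address rows or entries, such as Strassen-type multiplication, entrywise preconditioners, or the methods of Han et al. (2025) and Goyens et al. (2026). They require tall matrices, $n\ge pK$. Finally, as in the first-order bound of Carmon et al. (2020), the third derivatives of the hard functions grow as $\varepsilon$ decreases.

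## Conclusion

Among deterministic algorithms that operate on whole columns, the $O(np^2)$ cost per iteration of landing cannot be amortized away in high dimension. The inner products account for the full cost, while the linear combinations can be reduced by a factor $\log p$ and no more. We leave open the square case $n=p$, and whether randomization can save inner products.

## Appendix A. Proofs

We use two elementary facts. First, consider matrix-valued maps that are $O(1)$ in spectral norm and $O(1)$-Lipschitz in Frobenius norm. Sums, transposes and products of a bounded number of such maps have the same two properties.

Second, $2\operatorname{grad}f(X)=GA-XG^\top X$. Hence, whenever $\|R\|_2\le\frac12$,

$$G=X\Gamma+E,\qquad\Gamma=G^\top XA^{-1},\qquad\|E\|\le4\|\operatorname{grad}f(X)\|.\tag{9}$$

### A.1 Proof of Lemma 1

Let $\tilde X=X-\frac12XR$ and $\tilde G=\nabla f(\tilde X)$. If $\|X\|_2\le2$ then $\|\tilde X\|_2\le1$, because $|x(3-x^2)/2|\le1$ on $[0,2]$. The chain rule gives

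$$\nabla\mathcal L=\tilde G-\tfrac12\tilde GR-X\operatorname{sym}(X^\top\tilde G)+\mu XR.$$

By the first fact, this map is $O(1+\mu)$-Lipschitz on $\{\|X\|_2\le2\}$.

Now let $\|R\|_2\le\frac12$. Put $\Xi=\operatorname{skew}(GX^\top)$, $g=\|\Xi X\|$ and $W=G-X\operatorname{sym}(X^\top G)$. Since $\|\tilde G-G\|\le\|R\|$, we have

$$\nabla\mathcal L=W+\mu XR+O(\|R\|),$$

with an error independent of $\mu$. Symmetric and skew-symmetric matrices are orthogonal, so

$$\langle W,\Xi X\rangle=\|\Xi\|^2\ge\tfrac23g^2,\qquad\langle XR,\Lambda\rangle=\|XR\|^2\ge\tfrac12\|R\|^2,$$

$$\langle W,XR\rangle=-\langle R\operatorname{sym}(X^\top G),R\rangle=O(\|R\|^2).$$

Therefore

$$\langle\nabla\mathcal L,\Lambda\rangle\ge\tfrac23g^2-Cg\|R\|+(\tfrac\mu2-C)\|R\|^2.$$

This is at least $r^2/2$ for a large absolute constant $\mu\ge4$.

Next, $2\Xi X=G-XG^\top X+O(\|R\|)$ and $X^\top\Xi X=\operatorname{skew}(X^\top G)+O(\|R\|)$. Hence $W=(2I_n-XX^\top)\Xi X+O(\|R\|)$, and so $\|\nabla\mathcal L\|=O(r)$. The bound on $\|\Lambda\|$ is immediate.

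Finally, $\tilde X$ and $\operatorname{Proj}X$ have the same singular vectors as $X$. For a singular value $x$ of $X$, their singular values differ by $(x-1)^2(x+2)/2\le(x^2-1)^2$. Thus $\|\tilde X-\operatorname{Proj}X\|_*\le\|R\|^2$. The spectral bound on $\nabla f$ gives $f(\tilde X)\ge f(\operatorname{Proj}X)-\|R\|^2$, and $\mu\ge4$ yields the last claim. ∎

### A.2 Proof of Proposition 2

Suppose $\|R_k\|_2\le\frac12$. We have $X^\top\Lambda+\Lambda^\top X=2(R+R^2)$ and $\|\hat\Lambda_k\|_2=O(1)$. So, in spectral norm,

$$R_{k+1}=R_k-2\eta(R_k+R_k^2)+O(\eta\delta+\eta^2).$$

For $|x|\le\frac12$ and $\eta\le\frac13$, we have $|x-2\eta(x+x^2)|\le(1-\eta)/2$. Hence $\|R_{k+1}\|_2\le\frac12$ for small $\eta,\delta$, and Lemma 1 applies at every iterate.

Write $r_k=r(X_k)$. For $k<k_*$, the error in $\hat\Lambda_k$ is at most $\delta r_k$. For small $\eta,\delta$, it follows that

$$\mathcal L(X_{k+1})\le\mathcal L(X_k)-\eta\big(\tfrac12-C\delta-C\eta\big)r_k^2\le\mathcal L(X_k)-\tfrac\eta4r_k^2.$$

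Since $\mathcal L(X_0)=f(X_0)$ and $\mathcal L(X_k)\ge f(\operatorname{Proj}X_k)$, we obtain $\sum_{k<k_*}r_k^2\le4\Delta/\eta$. As $r_k>\varepsilon$ for $k<k_*$, this gives $k_*=O(K)$. It also gives

$$\sum_{k<k_*}\|X_{k+1}-X_k\|\le C\sum_{k<k_*}r_k^2/\varepsilon=O(\varepsilon K).$$

Lastly, $f(\operatorname{Proj}X_{k_*})\le\mathcal L(X_{k_*})\le f(X_0)$, so $X_{k_*}$ is an $\varepsilon$-solution. ∎

### A.3 Proof of Lemma 3

**Integer matrices.** Let $Z$ be an integer matrix with $\sum|Z_{ij}|\le2p^2$. Encode its $j$-th column as a word over $\{+,-,\to\}$: for $i=1,\dots,p$, write the sign of $Z_{ij}$ exactly $|Z_{ij}|$ times, then write $\to$. The $p$ words have total length at most $3p^2$.

A word and a starting index define a vector. A sign adds or subtracts the current column of $V$, and $\to$ advances the index cyclically. Let $\ell=\lfloor\frac12\log_3p\rfloor$. Tabulate these vectors for all starting indices and all words of length at most $\ell$. There are $O(p^{3/2})$ entries, and each is obtained from its prefix by at most one linear combination.

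Cut the $p$ words into pieces of length $\ell$, with at most one shorter piece per word. Adding the corresponding table entries produces $VZ$. The total number of linear combinations is $O(p^{3/2}+p^2/\ell)=O(p^2/\log p)$.

**Rounding.** Set $M_0=M$. For $i=1,\dots,b$, let $h_i=\|M_{i-1}\|/p$, stopping if this is zero. Round each entry of $M_{i-1}/h_i$ up or down to get an integer matrix $Z_i$, and put $M_i=M_{i-1}-h_iZ_i$. By the Cauchy–Schwarz inequality, the absolute entries of $Z_i$ sum to at most $2p^2$. We return $\sum_ih_iVZ_i=VM-VM_b$.

For $i<b$ we round to the nearest integer, so that $\|M_i\|\le\|M_{i-1}\|/2$. For $i=b$, independent unbiased rounding gives

$$\mathbb E\|VM_b\|^2\le\tfrac14ph_b^2\|V\|^2\le4^{-b}\|V\|^2\|M\|^2/p.$$

We make these last choices one at a time, never increasing the conditional expectation. This requires only $V^\top V$. ∎

### A.4 Proof of Proposition 4

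Each iteration uses one query and $O(p^2)$ inner products. This includes the stopping test, since $r(X)$ is a function of $X^\top X$, $G^\top X$ and $G^\top G$.

Along the sequence $k,\ k-2^{v},\dots,0$, the successive exponents $v$ strictly increase. Hence

$$\|\hat\Lambda_k-\Lambda(X_k)\|\le\sum_{v\ge0}2^{-v-1}\delta\varepsilon=\delta\varepsilon,$$

and Proposition 2 applies.

In each product $VM$ in (3), one factor has spectral norm $O(1)$, and thus Frobenius norm $O(\sqrt p)$. The other has Frobenius norm $O(\|X_k-X_j\|)$. Using $\log(1+x)\le v\log2+2^{-v}x$, the precision used at step $k$ satisfies

$$b=O\Big(1+v+\frac{2^{-v}}{\varepsilon}\sum_{i=j}^{k-1}\|X_{i+1}-X_i\|\Big).$$

The sum of $1+v$ over $1\le k<k_*$ is at most $2k_*$. For each fixed $v$, the intervals $[k-2^v,k)$ are disjoint. By Proposition 2, the remaining terms therefore sum to $\sum_v2^{-v}O(K)=O(K)$.

Lemma 3 now gives $O(p^2K/\log p)$ linear combinations for the products. Matrix additions take $O(pK)$, and $\hat\Lambda_0$ takes $O(p^2)$. ∎

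### A.5 Proof of Lemma 5

In this proof and in that of Lemma 9, the constants in $O(\cdot)$ do not depend on $\tau$. Let $\sigma=a\sqrt T\le\tau$.

**Membership in the class.** By admissibility, the $V_t$ are orthonormal, and the $W_t$ are mutually orthogonal with norm at most $1$. The first two derivatives of $\omega$ are bounded in terms of $\tau$, and those of $f_0$ are bounded by $1$. Together with (5), this bounds $\|\nabla f\|$ and the Hessian of $f$ by some $L_0$.

Since $\operatorname{tr}D_t=0$, we have $z_t(X_0)=0$ and $f(X_0)=1$. With $\rho=\|X-X_0\|$,

$$f(X)-f(X_0)\ge\sqrt{1+\rho^2}-1-\sigma\rho-\sigma^2.$$

The minimum of the right side is $\sqrt{1-\sigma^2}-1-\sigma^2\ge-2\sigma^2$, which bounds the gap. The right side is also convex in $\rho$, negative at $0$, and positive at $4\sigma$, because $\sigma\le\frac14$. So $f(X)\le f(X_0)$ implies $\rho\le4\sigma$.

**Solutions pass the tests.** Let $X$ be a $\tau a$-solution. Then $\|X-\operatorname{Proj}X\|\le\|R\|\le\tau a$, so $\rho\le5\sigma$. By (5), $\|G\|=O(\sigma)$. In (9) we therefore have $\|\Gamma\|=O(\tau)$ and $\|E\|\le4\tau a$.

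We prove $y_t\ge2\gamma$ by induction, starting from $y_0=1$. If $y_{t-1}\ge2\gamma$, then $\alpha_t=1$ by (P1). Multiplying (9) by $U_t^\top$ and using (5) gives

$$U_t^\top X\,\big(f_0(X)^{-1}I_p-\Gamma\big)=aJ_t/\sqrt p+O(\tau a).$$

The matrix in parentheses is $I_p+O(\tau)$ in spectral norm. Hence $U_t^\top X=aJ_t/\sqrt p+O(\tau a)$, and

$$y_t=\frac{\|D_t\|^2}p-\frac{\langle D_t,U_0^\top X\rangle}{a\sqrt p}+O(\tau).$$

Now $2\operatorname{sym}(U_0^\top X)=2I_p+R-(X-X_0)^\top(X-X_0)$. As $D_t$ is symmetric and traceless,

$$\frac{|\langle D_t,U_0^\top X\rangle|}{a\sqrt p}\le\frac{\sqrt p\,\|R\|+\rho^2}{4a\sqrt p}=O\big(\tau+\sigma\sqrt{T/p}\big)=O(\tau).$$

Thus $y_t\ge\frac1{16}-O(\tau)\ge2\gamma$ for small $\tau$. ∎

### A.6 Proof of Lemma 6

Regard the output as one last query. Give weight $0$ to a linear combination, $1$ to an inner product, and $T+1$ to a query. Cut a run greedily into consecutive *stages* of weight at most $m=p^2/16$. Stages after termination are empty.

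Let $f_t$ denote (4) with only the first $t$ terms of the sum. It depends only on $D_1,\dots,D_t$. In a run on $f_t$, all stored vectors lie in the span of the columns of $U_0,\dots,U_t$. We choose the matrices successively so that

$$\text{every query in the first $t$ stages of the run on $f_t$ has }y_t=0.\tag{10}$$

This suffices. A stage that is followed by another instruction has weight greater than $m-p\ge p^2/32$. So a run of total weight at most $Tp^2/32$ ends within $T$ stages, and (10) for $t=T$ applies to its output.

**A reference run.** Suppose $D_1,\dots,D_{t-1}$ are chosen. Write $f_t^D$ for $f_t$ with $D_t=D$, and use the same superscript for $V_t,W_t,z_t,y_t$. The *reference run* consists of the first $t$ stages of the run on $f_t^0$.

By (10) for $t-1$ and (P3), its first $t-1$ stages coincide with those of the run on $f_{t-1}$. In particular, $U_t^\top$ annihilates all vectors stored in those stages.

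For symmetric $D$ with $\|D\|_2\le\frac12$, let $J=(I_p-D^2)^{1/2}$ and

$$\Phi=I_n+\big(U_0D+U_t(J-I_p)\big)U_t^\top.$$

This map fixes $U_0,\dots,U_{t-1}$ and sends $V_t^0$ to $V_t^D$. Direct multiplication gives

$$\Phi^\top\Phi=I_n+\hat D,\qquad\text{where }\hat D=U_0DU_t^\top+U_tDU_0^\top,$$

$$\Phi^\top V_t^D=V_t^0+U_0D/\sqrt p,\qquad\Phi^\top W_t^D=-U_0D/\sqrt p.\tag{11}$$

**Choice of $D_t$.** Impose the following homogeneous linear conditions on a symmetric matrix $D$. All queries and inner products refer to the reference run.

- (a) $\operatorname{tr}D=0$, and $\langle D,D_s\rangle=0$ for $1\le s<t$.
- (b) $\langle D,U_0^\top X\rangle=0$ for every query $X$ in stages $1,\dots,t$.
- (c) $u^\top\hat Dv=0$ for every inner product $u^\top v$ in stage $t$.
- (d) For every query $X$ in stage $t$, $\langle X-X_0,\hat D(X-X_0)\rangle=0$, and $\langle D_s,DU_t^\top X\rangle=0$ for $1\le s<t$.

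Conditions (c) and (d) hold automatically in earlier stages. A query in stage $t$ contributes $t+1\le T+1$ conditions, so stage $t$ contributes at most $m$. Earlier queries contribute at most $(t-1)m/(T+1)\le m$, and (a) contributes at most $p$. The solutions form a space $\mathcal D$ with

$$\dim\mathcal D\ge\tfrac12p(p+1)-2m-p\ge p^2/4.$$

We now use an extreme point argument, as in Pataki (1998). Let $D$ be an extreme point of the compact convex set $\mathcal D\cap\{\|D\|_2\le\frac12\}$. Let $k$ be the number of its eigenvalues of modulus $\frac12$.

If $kp<\dim\mathcal D$, some nonzero $D'\in\mathcal D$ annihilates the corresponding $k$ eigenvectors. Then $D\pm\xi D'$ lies in the set for small $\xi$, a contradiction. Hence $k\ge p/4$ and $\|D\|^2\ge p/16$. We set $D_t=D$, which preserves admissibility.

**The two runs are indistinguishable.** Let $X$ be a query of the reference run. By (d), $\|\Phi X-X_0\|=\|X-X_0\|$, and $z_s,y_s$ take the same values at $X$ and $\Phi X$ for $s<t$. By (b) and (11),

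$$z_t^D(\Phi X)=z_t^0(X),\qquad y_t^D(\Phi X)=0.$$

The function $f_t$ does not involve $y_t$. So (4) and (5) give

$$f_t^D(\Phi X)=f_t^0(X),\qquad\nabla f_t^D(\Phi X)=\Phi\nabla f_t^0(X).$$

By (c), $\Phi$ also preserves every requested inner product.

We conclude by induction over the instructions of the first $t$ stages. The run on $f_t^D$ receives the same numbers as the reference run, issues the same instructions, and stores the images under $\Phi$ of the same vectors. Its queries are the matrices $\Phi X$, which proves (10). ∎

### A.7 Proof of Proposition 7

Fix absolute constants $\tau$ and $L_0$ as in Lemma 5, and set

$$a=\frac{L_0\varepsilon}{\tau L},\qquad T=\Big\lfloor\frac{\tau^4K}{2L_0^2}\Big\rfloor,\qquad\text{so that }\ a^2T\le\frac{\tau^2\Delta}{2L}.\tag{12}$$

For $K\ge C$ we have $cK\le T\le K-1$. Since $\Delta\le L$, $K\le p$ and $n\ge pK$, Lemmas 5 and 6 apply. The function $(L/L_0)f$ lies in $\mathcal F(L,\Delta)$ and has gradient norm at most $L$. Its $\varepsilon$-solutions are $\tau a$-solutions of $f$.

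An algorithm for $(L/L_0)f$ can be run on $f$ by rescaling the answers, without changing $N_{\rm dot}$ or $N_{\rm grad}$. Take the matrices given by Lemma 6 for this algorithm. By Lemma 5, success requires

$$N_{\rm dot}+(T+1)(N_{\rm grad}+1)>Tp^2/32.$$

Hence $N_{\rm dot}>Tp^2/64$ or $N_{\rm grad}+1>p^2/128$. The bound on (2) follows from $p\ge K$. ∎

### A.8 Proof of Lemma 8

We use Warren's theorem in the following form (Warren, 1968; Alon, 1995). If $m\ge\ell$, then $m$ real polynomials of degree at most $d$ in $\ell$ variables realize at most $(8edm/\ell)^\ell$ sign vectors in $\{-,0,+\}^m$.

**Cheap matrices fall into few classes.** Let $p\le s\le p^2$. There are at most $(p+s)^{2s+p}$ ways to choose the operands of $s$ linear combinations and the $p$ output columns. Fix one choice. The entries of $Y$ are then polynomials of degree at most $s$ in the $2s$ coefficients.

Let $Q=(I_p+YY^\top)^{-1}$, whose entries lie in $[-1,1]$. The determinant of $I_p+YY^\top$ is positive. By Cramer's rule, each of the numbers

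$$Q_{ij}-k/p,\qquad1\le i,j\le p,\quad k\in\{-p,\dots,p\},$$

has the sign of a polynomial of degree at most $2ps$ in the coefficients.

By Warren's theorem, the $s$-cheap matrices fall into at most $\exp(Cs\log p)$ classes, within which each $Q_{ij}$ varies by at most $1/p$. These classes do not depend on $H$. For any $H$ with entries bounded by $p^{-1/2}$, the function $\varphi$ varies by at most $p^{-1/2}$ in each class.

**A random $H$ defeats all classes.** Choose the signs of the entries $H_{ij}$, $i<j$, independently and uniformly. For fixed $Y$, the value $\varphi(Y)$ is a sum of independent signs whose squared coefficients total

$$4p^{-3}\sum_{i<j}Q_{ij}^2\le2p^{-2}.$$

Hoeffding's inequality gives $\mathbb P(\varphi(Y)>\gamma/2)\le\exp(-\gamma^2p^2/16)$.

Take $s=\lfloor cp^2/\log p\rfloor$ with $c$ small, and apply a union bound to one representative per class. With probability tending to one, every $s$-cheap $Y$ has $\varphi(Y)\le\gamma/2+p^{-1/2}\le\gamma$. Also, $\|H\|_2\to2$ in probability (Füredi and Komlós, 1981). Both required properties therefore hold for some $H$ once $p$ is large. ∎

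### A.9 Proof of Lemma 9

Let $\sigma=a\sqrt{T/p}\le\tau$.

**Membership in the class.** With $Q=(I_p+YY^\top)^{-1}$, we have $\nabla\varphi(Y)=-\frac2pQHQY$. Since $\|Q\|_2\le1$ and $\|QY\|_2\le\frac12$,

$$\|\nabla\varphi\|_2\le3/p,\qquad\|\nabla\varphi\|\le3/\sqrt p.$$

From $dQ=-Q(dY\,Y^\top+Y\,dY^\top)Q$ and $\|Y^\top QY\|_2\le1$, both $Q$ and $QY$ are $O(1)$-Lipschitz. So $\nabla\varphi$ is $O(1/p)$-Lipschitz. It follows that $a\nabla y_t$ and the operator $a^2\nabla^2y_t$ have norm $O(1)$.

Each term of (4) therefore has a Hessian bounded in terms of $\tau$. The $t$-th term depends only on $U_{t-1}^\top X$ and $U_t^\top X$. Summing even and odd terms separately bounds the Hessian of $f$ independently of $T$.

By (5), for $t\ge1$,

$$U_t^\top G=-\frac a{\sqrt p}\big(\alpha_tI_p+p\beta_t\nabla\varphi(Y_t)\big).\tag{13}$$

Each of these blocks has spectral norm $O(a/\sqrt p)$. Hence, everywhere,

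$$\|G+U_0S\|_2=O(\sigma),\tag{14}$$

which gives the spectral bound on the gradient.

To bound the gap, let $F=U_0S+a\sum_tV_t$, so that $F^\top F=S^2+\sigma^2I_p$. On the manifold,

$$f\ge-\|F\|_*-a^2T\ge-\operatorname{tr}S-\tfrac12p\sigma^2-a^2T.$$

Since $f(X_0)=-\operatorname{tr}S$, the gap is at most $2a^2T$.

**The multiplier.** Let $X$ be as in the statement. By (9) and (14), $X\Gamma=-U_0S+O(\tau)$ in spectral norm. We have $S\succeq I_p$ and $\|X\|_2\le\sqrt{3/2}$. So for small $\tau$, the matrix $M=-\Gamma^{-1}$ exists, $\|M\|_2\le3$, and $\|X-U_0SM\|_2=O(\tau)$.

The singular values of $X$ lie in $[\sqrt{1/2},\sqrt{3/2}]$. Those of $SM$ therefore lie in $[\frac12,\sqrt2]$, which means

$$\tfrac14S^{-2}\preceq MM^\top\preceq2S^{-2}.$$

Inversion reverses the semidefinite order, so the definition of $S$ gives

$$p\,\varphi(M)\ge\frac{\operatorname{tr}H_+}{1.02}-\frac45\operatorname{tr}H_-.$$

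Since $H$ is traceless,

$$\operatorname{tr}H_+=\operatorname{tr}H_-=\frac{\|H\|_*}2\ge\frac{\|H\|^2}{2\|H\|_2}\ge\frac{p-1}6.$$

Hence $\varphi(M)\ge0.03(1-1/p)\ge4\gamma$.

**Critical points pass the tests.** We argue by induction from $y_0=1$. If $y_{t-1}\ge2\gamma$, then $\alpha_t=1$. From $X=(E-G)M$ and (13),

$$Y_t=M+p\beta_t\nabla\varphi(Y_t)M+\frac{\sqrt p}aU_t^\top EM=M+O(\tau\sqrt p).$$

As $\varphi$ is $3/\sqrt p$-Lipschitz, $y_t\ge4\gamma-O(\tau)\ge2\gamma$ for small $\tau$. ∎

### A.10 Proof of Proposition 10 and Corollary 11

Fix $\tau$ and $L_0$ as in Lemma 9, and choose $a$ and $T$ by (12). The hypotheses give $a\le1$, $a^2T\le\tau^2p$ and $cK\le T\le K-1$. The hard function is $(L/L_0)f\in\mathcal F(L,\Delta)$.

Consider a run whose output satisfies (8), and regard the output as a last query. By Lemma 9, it has $y_t\ge2\gamma$ for every $t$. For $1\le t\le T$, let $\theta_t$ be the moment when the first query with $y_t>\gamma$ is submitted, before it is answered. Let $\theta_0$ be the start of the run.

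**The directions appear in order.** We claim that $U_t^\top$ annihilates every vector stored up to time $\theta_{t-1}$. This holds at the start, which settles $t=1$. For $t\ge2$, it is preserved by linear combinations. A query submitted before $\theta_{t-1}$ has $y_{t-1}\le\gamma$. By induction it also has $z_t=0$ and $y_t=\varphi(0)=0$. By (P2), (P3) and (13), its answer is annihilated by $U_t^\top$. This proves the claim, and it follows that

$$\theta_0<\theta_1<\dots<\theta_T.$$

**Each interval is expensive.** Every query answered between $\theta_{t-1}$ and $\theta_t$ has $y_t\le\gamma$. By (P2) and (13), its answer $G$ has $U_t^\top G$ equal to a multiple of $I_p$.

Apply $U_t^\top$ to all vectors stored up to time $\theta_t$. Each image is either a multiple of some $e_j$, possibly zero, or the result of a linear combination performed between $\theta_{t-1}$ and $\theta_t$.

Suppose this interval contains $s_t$ linear combinations. Absorb the multiples into their coefficients, and use $p$ further combinations to scale the output columns. This shows that the matrix $Y_t$ of the query at $\theta_t$ is $(s_t+p)$-cheap. But $\varphi(Y_t)>\gamma$, so Lemma 8 gives

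$$s_t+p>\lfloor cp^2/\log p\rfloor.$$

Summing over the $T$ disjoint intervals proves Proposition 10.

**Whole matrices.** Operations of the third kind in Corollary 11 preserve the span of the stored columns. The claim above therefore remains true, and the times $\theta_t$ are again strictly increasing.

Suppose no such operation occurs between $\theta_{t-1}$ and $\theta_t$. Then $U_t^\top X$ is a multiple of $I_p$ for every matrix $X$ stored up to time $\theta_t$. Since $\operatorname{tr}H=0$, this forces $y_t=0$ at $\theta_t$, a contradiction. Each of the $T$ intervals thus contains an operation of the third kind. ∎
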